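\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\var}{\mathrm{var}}
\newcommand{\lvar}{\underline{\mathrm{var}}}
\newcommand{\uvar}{\overline{\mathrm{var}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A note on the best way to scan two Markov kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating between two reversible Markov kernels is known to give an asymptotic variance no larger than choosing between them at random. We ask whether some other order of updating could do better still. When the kernels are used equally often we show that none can. For arbitrary frequencies we show that a Sturmian scan is optimal, for all functions at once, when the more frequent kernel is a Gibbs step and the other is positive. This covers every two-component Gibbs sampler. For any two positive kernels the same scan is within $5\%$ of the optimum, and for three or more kernels no scan is uniformly best.
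\end{abstract}

\noindent\textbf{\textit{Keywords}}: Markov chain Monte Carlo, Gibbs sampler, Metropolis within Gibbs, asymptotic variance, deterministic scan, Sturmian sequence.

\section{Introduction}

A newcomer to Markov chain Monte Carlo who has two kernels at hand can learn from Andrieu \cite{andrieu} that it is better to alternate between them than to toss a coin. But these are only two of the possible orders of updating, and the newcomer may well ask which is the best of all.

Let $\pi$ be a probability distribution on $(\mathsf X,\mathcal X)$, let $k\ge2$, and let $\Pi_1,\dots,\Pi_k$ be $\pi$-reversible Markov kernels, viewed as self-adjoint contractions of the space $L^2_0(\mathsf X,\pi)$ of centred square integrable functions. A kernel is \emph{positive} if this operator is nonnegative, and is a \emph{Gibbs step} if it is a conditional expectation, hence an orthogonal projection. Gibbs steps, lazy kernels and Gaussian random walk Metropolis kernels \cite{baxendale} are positive. Except in Remark \ref{rem:discount} we assume that each $I+\Pi_i$ is invertible, which is automatic for positive kernels. No spectral gap or summability condition will be needed.

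A \emph{scan} is a sequence $w=(w_1,w_2,\dots)$ with values in $\{1,\dots,k\}$ in which each letter $i$ has a limiting frequency $p_i>0$. It defines a chain by $X_0\sim\pi$ and $X_t\sim\Pi_{w_t}(X_{t-1},\cdot)$. For $f\in L^2_0(\mathsf X,\pi)$ and $S_M(f)=M^{-1}\sum_{t=0}^{M-1}f(X_t)$ we set
\[
\lvar(f,w)=\liminf_{M\to\infty}M\,\var\bigl(S_M(f)\bigr),\qquad
\uvar(f,w)=\limsup_{M\to\infty}M\,\var\bigl(S_M(f)\bigr),
\]
and write $\var(f,w)\in[0,\infty]$ when the two agree. Scans with the same frequencies have the same computational cost, so it is fair to compare them. We say that $w$ is \emph{best} for a class of families of kernels if
\[
\uvar(f,w)\le\lvar(f,w')
\]
for every family in the class, every $f$ and every scan $w'$ with the same frequencies as $w$. By conditioning and Fatou's lemma, a best scan also dominates every random scan which is drawn in advance and has these frequencies almost surely. This includes independent choices, Markovian choices and random permutations.

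Is there a best scan? We show that for $k=2$ and equal frequencies alternation is best for all reversible kernels (Theorem \ref{thm:alternation}). For $k=2$ and $p_1=p\le1/2$ the natural candidate is the \emph{Sturmian scan} $w^{p}$, which applies $\Pi_1$ at the times
\[
\lceil 1/p\rceil,\ \lceil 2/p\rceil,\ \lceil 3/p\rceil,\ \dots
\]
and $\Pi_2$ at all other times. It is periodic only when $p$ is rational. Our main result is that $w^p$ is best, for every such $p$, when $\Pi_2$ is a Gibbs step and $\Pi_1$ is positive (Theorem \ref{thm:sturm}). Together with the counterexamples of Theorem \ref{thm:none}, these results settle the question for two classes:
\begin{itemize}
\item for reversible kernels, a best scan exists if and only if $k=2$ and $p_1=p_2$;
\item for Gibbs steps, a best scan exists if and only if $k=2$.
\end{itemize}
For the intermediate class of two positive kernels our answer is not complete. We prove that $w^p$ is best when $2/p$ is an integer, and that it is within a factor $21/20$ of the optimum for every $p$ (Theorem \ref{thm:positive}).

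The earlier results known to us compare particular scans. Alternation was compared with the uniform random scan in \cite{greenwood} for the Gibbs sampler and in \cite{andrieu} for reversible kernels; a Peskun ordering for alternation was obtained in \cite{maire} and extended in \cite{andrieu-livingstone}. For unequal frequencies the closest work is that of Qin \cite{qin}. Motivated by unequal costs, he analyses two-component Gibbs samplers under alternation, under biased random scans and under the scans which repeat the cheaper update a fixed number of times. The latter are the scans $w^{1/n}$, and our results show that they cannot be improved at their frequencies. Selection probabilities of random scans are optimised in \cite{levine}, and a bound on the total variation distance is optimised over scans, for a given model, in \cite{mitliagkas}. Recent comparisons of scans in terms of spectral gaps can be found in \cite{gaitonde,kwon}. The optimality of evenly spaced sequences is a classical theme in lattice gases \cite{hubbard} and in queueing \cite{hajek}. Those arguments apply to commuting positive kernels, for which a covariance is a convex function of the number of times $\Pi_1$ occurs in a window. Without commutativity a covariance depends on the order of the letters in the window, and this is the difficulty we have to overcome.

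Our approach is to write the variance as an entry of a product of triangular operator matrices, and this entry as the value of a minimisation problem with one term per factor (Proposition \ref{prop:flow}). The factors can be single updates or whole runs of updates. The first choice gives the optimality of alternation at once, along with an exact formula for its variance. The second choice deals with unequal frequencies.

\section{Triangular embedding}

Let $\mathcal H$ be a real Hilbert space. For a bounded self-adjoint operator $K\ge0$ we write
\[
\|x\|_K^2=\ip{x}{Kx},\qquad
\|x\|_{K^{-1}}^2=\sup_{g\in\mathcal H}\,2\ip xg-\ip g{Kg}\in[0,\infty].
\]
We shall use the variational formula for parallel sums (see \cite{anderson} for matrices),
\begin{equation}\label{eq:parallel}
\|y\|^2_{(K+K')^{-1}}=\min_{x\in\mathcal H}\ \|x\|^2_{K^{-1}}+\|y-x\|^2_{K'^{-1}}.
\end{equation}
The inequality $\le$ is clear. If the left-hand side is finite, it is the squared norm of the functional $(K^{1/2}g,K'^{1/2}g)\mapsto\ip yg$. Representing this functional by $(z,z')\in\mathcal H\times\mathcal H$ gives $y=K^{1/2}z+K'^{1/2}z'$, and $x=K^{1/2}z$ attains equality.

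A \emph{block} is an operator on $\mathbb R\oplus\mathcal H\oplus\mathbb R$ of the form
\[
u=[P,e,s]=\begin{pmatrix}1&e^*&s/2\\0&P&e\\0&0&1\end{pmatrix},
\]
where $e\in\mathcal H$, $s\in\mathbb R$ and $P$ is a self-adjoint contraction with $I+P$ invertible. We write $v$ for twice the top right entry of a product of blocks, so that
\[
v(u_1\cdots u_n)=\sum_{i}s_i+2\sum_{i<l}\ip{e_i}{P_{i+1}\cdots P_{l-1}e_l}.
\]
The basic examples are $\hat P=[P,0,0]$ and the \emph{charges} $q_x=[I,x,\|x\|^2]$, which satisfy $q_xq_y=q_{x+y}$. With $\mathcal H=L^2_0(\mathsf X,\pi)$,
\begin{equation}\label{eq:embedding}
\var\Bigl(\sum_{t=0}^nf(X_t)\Bigr)=v\bigl(q_f\hat\Pi_{w_1}q_f\hat\Pi_{w_2}\cdots\hat\Pi_{w_n}q_f\bigr).
\end{equation}
A factor $\hat P$ at either end of a product does not affect $v$. Also, by Minkowski's inequality, changing a bounded number of terms of the sum does not affect $\lvar$ or $\uvar$.

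To a block $u=[P,e,s]$ we attach
\[
K=K(P)=(I-P)(I+P)^{-1},\qquad b=2(I+P)^{-1}e,\qquad c=s-\ip be,
\]
and the two functions
\begin{align}
\varphi_u(g)&=c+2\ip bg-\|g\|_K^2
=s+\|g\|^2-2\|g-e\|^2_{(I+P)^{-1}},\label{eq:phi}\\
\psi_u(x)&=\sup_g\ \varphi_u(g)+2\ip xg=c+\|b+x\|^2_{K^{-1}}.\notag
\end{align}
Multiplying out, $q_xuq_x=[P,\ e+(I+P)x,\ s+4\ip xe+2\ip x{(I+P)x}]$, and therefore
\begin{equation}\label{eq:shift}
\varphi_{q_xuq_x}(g)=\varphi_u(g)+4\ip xg.
\end{equation}

The next result plays the part of Thomson's principle for an electrical network, and we call its argument $(j_i)$ a \emph{flow}. Variational formulas for the asymptotic variance of homogeneous chains are well known \cite{andrieu,huang}; this one holds for inhomogeneous chains and a finite horizon. It is proved in the appendix.

\begin{prop}\label{prop:flow}
For any blocks $u_1,\dots,u_n$,
\[
v(u_1\cdots u_n)=\min_{j_0,\dots,j_n\in\mathcal H}\Bigl\{2\|j_0\|^2+2\|j_n\|^2
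+\sum_{i=1}^n\Bigl(\psi_{u_i}(j_{i-1}-j_i)+\|j_{i-1}+j_i\|^2_{K_i}\Bigr)\Bigr\}.
\]
\end{prop}

\begin{cor}\label{cor:flow}
For any blocks and any $g\in\mathcal H$,
\begin{equation}\label{eq:lower}
v(u_1\cdots u_n)\ge\sum_{i=1}^n\varphi_{u_i}(g)-\|g\|^2.
\end{equation}
For any two blocks $u,u'$,
\begin{equation}\label{eq:pair}
\lim_{N\to\infty}\frac{v\bigl((uu')^N\bigr)}N=\sup_g\ \varphi_u(g)+\varphi_{u'}(g)=\min_x\ \psi_u(x)+\psi_{u'}(-x).
\end{equation}
In particular $v(u^N)/N\to\psi_u(0)$.
\end{cor}

\begin{proof}
For \eqref{eq:lower}, drop the terms $\|\cdot\|^2_{K_i}$, use $\psi_u(x)\ge\varphi_u(g)+2\ip xg$, and note that $2\|j_0\|^2+2\|j_n\|^2+2\ip{j_0-j_n}g\ge-\|g\|^2$. The second equality in \eqref{eq:pair} is \eqref{eq:parallel}. The first follows from \eqref{eq:lower} and from the flow $j_i=(-1)^ix/2$. For the last statement take $u'=q_0$.
\end{proof}

The lower bound \eqref{eq:lower} does not depend on the order of the factors, and for two factors it is attained asymptotically by alternation. This gives our first theorem.

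\begin{thm}\label{thm:alternation}
Let $w$ be a scan with frequencies $p_1,\dots,p_k$, and let $\bar K=\sum_ip_iK(\Pi_i)$. For any $f\in L^2_0(\mathsf X,\pi)$,
\[
\lvar(f,w)\ge\|f\|^2_{\bar K^{-1}}.
\]
If $k=2$ and $w=1212\cdots$, then $\var(f,w)$ exists and equals $\|f\|^2_{\bar K^{-1}}$. Hence alternation is best for reversible kernels.
\end{thm}

\begin{proof}
Let $T_i=q_{f/2}\hat\Pi_iq_{f/2}$. Then $v(T_{w_1}\cdots T_{w_n})$ is the variance of the sum in \eqref{eq:embedding} with its first and last terms halved. By \eqref{eq:shift}, $\varphi_{T_i}(g)=2\ip fg-\|g\|^2_{K(\Pi_i)}$. The two statements are now \eqref{eq:lower} and \eqref{eq:pair}.
\end{proof}

\begin{rem}\label{rem:discount}
Since $K(P)=2(I+P)^{-1}-I$, the variance of alternation is $\|f\|^2_{K(P)^{-1}}$, where $I+P$ is the \emph{harmonic} mean of $I+\Pi_1$ and $I+\Pi_2$. The uniform random scan has the same expression with the \emph{arithmetic} mean. The comparison in \cite{andrieu} is thus the inequality between these two operator means, and the ordering in \cite{maire} is the monotonicity of the harmonic mean. For two Gibbs steps the formula is equivalent to those of \cite{greenwood} and \cite[Proposition 3.1]{qin}.

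If some $I+\Pi_i$ is not invertible, the theorem still applies to the kernels $\lambda\Pi_i+(1-\lambda)\pi$ with $0<\lambda<1$. It then says that alternation minimises the discounted variance $\var_\lambda$ of \cite{andrieu} among all scans with equal frequencies.
\end{rem}

\section{Optimality of the Sturmian scan}

We now let $k=2$ and $p_1=p\in(0,1/2]$, and group the updates into runs. For a kernel $\Pi$ and $n\ge0$ let
\[
R_n(\Pi)=q_f(\hat\Pi q_f)^n.
\]
For positive $\Pi$ this is a block, which represents $n+1$ observations separated by $n$ applications of $\Pi$. Positivity is used through the following lemma, whose proof is in the appendix.

\begin{lem}\label{lem:runs}
\begin{enumerate}
\item If $u=[P,e,s]$ with $P\ge0$, and $r\ge1$ is an integer, then $\psi_{u^r}(x)\le\psi_u(x)+(r-1)\psi_u(0)$.
\item If $\Pi$ is positive and $0\le D\le I$, then $n\mapsto\varphi_{\hat DR_n(\Pi)\hat D}(g)$ is convex on $\{0,1,2,\dots\}$ for every $g$.
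\end{enumerate}
\end{lem}

We shall reduce the problem to a scalar one, which we solve first. Fix $a\in[0,1)$ and $b_0,b_1\in\mathbb R$, and let $\kappa=(1-a)/(1+a)$. For $j,j'\in\mathbb R$ define
\begin{align*}
\Gamma_0(j,j')&=0\ \text{ if }j'=j+b_0,\quad\text{and }+\infty\text{ otherwise},\\
\Gamma_1(j,j')&=\kappa^{-1}(j-j'+b_1)^2+\kappa(j+j')^2,\\
\Gamma_n(j,j')&=n\bigl\{\kappa^{-1}(\delta+b_1)^2+\kappa(\delta+b_0)^2\bigr\},\quad
\delta=\frac{j-j'-(n-1)b_0}n,\quad n\ge2.
\end{align*}
Given a scan, write
\begin{equation}\label{eq:cut}
w_1\cdots w_{M-1}=1^{n_1}\,2\,1^{n_2}\,2\cdots2\,1^{n_N},\qquad n_i\ge0,
\end{equation}
and put $L=\sum_in_i$ and $Q=N-L$. Then $L/M\to p$ and $Q/L\to\varrho:=1/p-2\ge0$. Let
\[
E_M(w)=\inf_{j_0,\dots,j_N\in\mathbb R}\Bigl\{2j_0^2+2j_N^2+\sum_{i=1}^N\Gamma_{n_i}(j_{i-1},j_i)\Bigr\}.
\]
Below $\{x\}$ denotes the fractional part of $x$, and $0^0=1$.

\begin{lem}\label{lem:scalar}
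For every scan $w$ with $p_1=p$,
\[
\liminf_{M\to\infty}\frac{E_M(w)}L\ \ge\ \Lambda:=\frac{(b_1+\varrho b_0)^2}\kappa
+b_0^2(1-a)^2\sum_{\ell\ge1}a^{\ell-1}\{\ell\varrho\}\bigl(1-\{\ell\varrho\}\bigr).
\]
For $w=w^p$ the ratio converges to $\Lambda$. It is also at most $\Lambda+C_pb_0^2$ whenever $L\ge1$, where $C_p$ depends only on $p$.
\end{lem}

\begin{proof}
For a flow of finite cost, the terms involving $b_1$ add up to
\[
\kappa^{-1}\bigl(Lb_1^2+2Qb_0b_1\bigr)+2\kappa^{-1}b_1(j_0-j_N).
\]
For any $\epsilon>0$ the last term is bounded in absolute value by $\epsilon(2j_0^2+2j_N^2)$ plus a constant independent of $M$. It is therefore enough to prove the two limit statements for $b_1=0$. The case $b_0=0$ is then trivial, and by homogeneity we may take $b_0=1$.

In the language of Proposition \ref{prop:flow} with $\mathcal H=\mathbb R$, $\Gamma_1$ is now the cost of the block $\hat a$ and $\Gamma_0$ is that of the charge $q_1$. More generally the charge $q_z$ raises the flow by $z$ at no cost. Take a flow of finite cost, and replace each run with $n\ge2$ as follows.
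\begin{itemize}
\item If $\delta<0$, replace it by the single charge $q_z$ with $z=j'-j=1-n-n\delta$. This costs nothing, and $z>1-n$.
\item If $\delta\ge0$, replace it by $n$ copies of $\hat a$, across each of which the flow falls by $\delta$. Before each copy insert an integer charge, chosen so that the values of the flow on the two sides of that copy have a sum in $[-1,1]$. After the last copy insert the charge which brings the flow to $j'$. The inserted charges add up to $j'-j+n\delta=1-n$, so the last one is also an integer. The cost is at most $n(\kappa^{-1}\delta^2+\kappa)\le\Gamma_n(j,j')$.
\end{itemize}
After merging adjacent charges we have a flow, of no greater cost, for a product $q_{z_0}\hat a\,q_{z_1}\cdots\hat a\,q_{z_{L'}}$. Here $L'\le L$, and there are integers $y_i\le z_i$ with $\sum_iy_i=\sum_i(1-n_i)=Q$. By Proposition \ref{prop:flow} the cost is at least
\begin{equation}\label{eq:windows}
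\sum_{i,l}z_iz_la^{|i-l|}=(1-a)^2\sum_{\ell\ge1}a^{\ell-1}\sum_{W}\Bigl(\sum_{i\in W}z_i\Bigr)^2.
\end{equation}
Here $W$ ranges over the $L'+\ell$ sets of $\ell$ consecutive integers which meet $\{0,\dots,L'\}$, and $z_i=y_i=0$ outside that range. The identity holds because $i$ and $l$ lie together in $(\ell-|i-l|)_+$ of these windows.

We finish with the convexity argument of \cite{hubbard,hajek}. If $r\ge0$ and $y$ are integers and $z\ge y$, then
\begin{equation}\label{eq:integer}
z^2\ge(2r+1)y-r(r+1).
\end{equation}
Indeed the right-hand side is negative if $y<0$, while for $y\ge0$ we have $z^2\ge y^2$ and $(y-r)(y-r-1)\ge0$. Applying this to each window, with $r=r_\ell=\lfloor\ell\varrho\rfloor$, gives
\begin{equation}\label{eq:scalarbound}
E_M(w)\ge(1-a)^2\sum_{\ell\ge1}a^{\ell-1}\bigl[(2r_\ell+1)\ell Q-r_\ell(r_\ell+1)(L+\ell)\bigr].
\end{equation}
Now $(2r_\ell+1)\ell\varrho-r_\ell(r_\ell+1)=\ell^2\varrho^2+\{\ell\varrho\}(1-\{\ell\varrho\})$ and $(1-a)^2\sum_\ell\ell^2a^{\ell-1}=1/\kappa$. Hence the right-hand side of \eqref{eq:scalarbound}, divided by $L$, tends to $\Lambda$.

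For $w=w^p$ all $n_i\le1$, so nothing is replaced and $E_M(w)$ equals \eqref{eq:windows} with $L'=L$. The $z_i$ are bounded integers, and
\[
z_i=\lceil(i+1)/p\rceil-\lceil i/p\rceil-2\qquad\text{for }0<i<L.
\]
A window containing neither $0$ nor $L$ thus has sum $r_\ell$ or $r_\ell+1$, and gives equality in \eqref{eq:integer}. There are at most $2\ell$ other windows, each with an error $O(\ell^2)$. So \eqref{eq:scalarbound} is an equality up to $O(1)$.

For the last statement, with $b_0,b_1$ arbitrary, use the flow which starts at $0$, rises by $b_0$ when $n_i=0$ and falls by $\varrho b_0$ when $n_i=1$. By the formula for $z_i$, it is bounded by $|b_0|$ times a constant depending only on $p$. Since $\kappa\le1$, its cost is at most $L\{\kappa^{-1}(b_1+\varrho b_0)^2+C_pb_0^2\}$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:sturm}
Let $\Pi_1$ be positive, let $\Pi_2$ be a Gibbs step and let $0<p\le1/2$. For any $f\in L^2_0(\mathsf X,\pi)$ the limit $\var(f,w^p)$ exists, and
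\[
\var(f,w^p)\le\lvar(f,w)
\]
for every scan $w$ in which $\Pi_1$ has frequency $p$.
\end{thm}

\begin{proof}
If $f$ has a nonzero component in the space of functions fixed by both kernels, then every scan has infinite asymptotic variance. We may therefore work in the orthogonal complement $\mathcal H$ of that space. Let $\mathcal H_0=\Pi_2\mathcal H$ and let $C$ be the restriction of $\Pi_2\Pi_1\Pi_2$ to $\mathcal H_0$. Then $0\le C\le I$, and $1$ is not an eigenvalue of $C$. By the spectral theorem we may identify $\mathcal H_0$ with a space $L^2(\mu)$ on which $C$ is multiplication by a function $a$ with values in $[0,1)$. We write $\kappa=(1-a)/(1+a)$.

Let $u_n=\hat\Pi_2R_n(\Pi_1)\hat\Pi_2=[\Pi_2\Pi_1^n\Pi_2,e_n,s_n]$, regarded as a block on $\mathcal H_0$, with associated $b_n$ and $c_n$. By \eqref{eq:embedding} and \eqref{eq:cut},
\[
M^2\var\bigl(S_M(f)\bigr)=v(u_{n_1}\cdots u_{n_N}).
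\]
The operators in $u_0$ and $u_1$ are $I$ and $C$. Those in $u_n$ for $n\ge2$ need not commute with $C$, so we bound the cost of these blocks from below by an expression which involves only $C$.

Consider $n=2$ first, and put $z=\Pi_1f$. We have $b_0=\Pi_2f$ and
\[
e_1=b_0+\Pi_2z,\qquad e_2=e_1+\Pi_2\Pi_1z,\qquad s_2=2s_1-s_0+2\|z\|^2.
\]
Define the block
\[
\tilde u=[C^2,\tilde e,\tilde s],\qquad \tilde e=e_1+C\Pi_2z,\qquad\tilde s=2s_1-s_0+2\|\Pi_2z\|^2.
\]
With $Z=(I-\Pi_2)\Pi_1|_{\mathcal H_0}$ and $z'=(I-\Pi_2)z$,
\[
u_2=[C^2+Z^*Z,\ \tilde e+Z^*z',\ \tilde s+2\|z'\|^2].
\]
By \eqref{eq:parallel}, $\|g-\tilde e-Z^*z'\|^2_{(I+C^2+Z^*Z)^{-1}}\le\|g-\tilde e\|^2_{(I+C^2)^{-1}}+\|z'\|^2$. In view of \eqref{eq:phi}, this says that $\varphi_{u_2}\ge\varphi_{\tilde u}$.

To compute $\psi_{\tilde u}$, substitute $e_1=(1+a)b_1/2$, $\Pi_2z=e_1-b_0$, $s_0=c_0+\|b_0\|^2$ and $s_1=c_1+\ip{b_1}{e_1}$. The quantities attached to $\tilde u$ are then
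\[
\tilde K=\frac{2\kappa}{1+\kappa^2},\qquad
\tilde b=\frac{2b_1-(1-\kappa^2)b_0}{1+\kappa^2},\qquad
\tilde c=2c_1-c_0+\int\tilde K(b_1-b_0)^2\,{\rm d}\mu,
\]
and hence, for $t\in\mathcal H_0$,
\[
\psi_{\tilde u}(2t-b_0)=2c_1-c_0+2\int\bigl\{\kappa^{-1}(t+b_1-b_0)^2+\kappa t^2\bigr\}\,{\rm d}\mu.
\]

Now let $n\ge2$. Lemma \ref{lem:runs} gives
\[
\varphi_{u_n}\ge\varphi_{u_0}+\tfrac n2(\varphi_{u_2}-\varphi_{u_0})\ge\varphi_{u_0}+\tfrac n2(\varphi_{\tilde u}-\varphi_{u_0}),
\]
where $\varphi_{u_0}(g)=c_0+2\ip{b_0}g$. Consequently
\[
\psi_{u_n}(x)\ge c_0+\tfrac n2\bigl(\psi_{\tilde u}(2t-b_0)-c_0\bigr),\qquad t=(x+b_0)/n.
\]
For $x=j-j'$ we have $t=\delta+b_0$. It follows that for all $n\ge0$ and $j,j'\in\mathcal H_0$,
\[
\psi_{u_n}(j-j')+\|j+j'\|^2_{K_n}\ge c_0+n(c_1-c_0)+\int\Gamma_n(j,j')\,{\rm d}\mu,
\]
the cases $n=0,1$ being identities. Here $\Gamma_n$ is evaluated pointwise, at the values of the functions $a,b_0,b_1,j,j'$. Proposition \ref{prop:flow} now yields
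\begin{equation}\label{eq:modes}
v(u_{n_1}\cdots u_{n_N})\ge Nc_0+L(c_1-c_0)+\int E_M(w)\,{\rm d}\mu.
\end{equation}
If all $n_i\le1$, as is the case for $w^p$, then \eqref{eq:modes} is an equality. Indeed all the operators involved are then multiplications, so $v-\sum_ic_{n_i}$ is the integral of its scalar counterpart, to which Proposition \ref{prop:flow} applies pointwise.

By Lemma \ref{lem:scalar} and Fatou's lemma,
\[
\lvar(f,w)\ge(1-2p)c_0+pc_1+p\int\Lambda\,{\rm d}\mu.
\]
If the integral is infinite there is nothing more to prove. Otherwise the same lemma and dominated convergence show that $\var(f,w^p)$ exists and equals the right-hand side.
\end{proof}

\begin{rem}
In the notation of the proof, the optimal variance is
\[
(1-2p)c_0+pc_1+p\|b_1+\varrho b_0\|^2_{K(C)^{-1}}
+p\sum_{\ell\ge1}\{\ell/p\}\bigl(1-\{\ell/p\}\bigr)\ip{b_0}{(I-C)^2C^{\ell-1}b_0}.
\]
When both kernels are Gibbs steps the labels can be exchanged, so all frequencies are covered. Whatever the costs of the two updates, minimising the cost-adjusted variance of \cite{qin} over all scans thus reduces to choosing a single frequency.
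\end{rem}

\section{Two positive kernels}

If $\Pi_2$ is not a projection there is no reduction to a scalar problem, but we can still use runs, this time of the more frequent kernel. Let $\Pi_1,\Pi_2$ be positive, and write $1/p=m+1+\theta$ with $m\ge1$ an integer and $\theta\in[0,1)$. In this section
\[
R_n=R_n(\Pi_2),\qquad D=\Pi_1^{1/2},\qquad u_n=\hat DR_n\hat D.
\]
For $t\in[0,1]$ let
\begin{align*}
F(t)&=\sup_g\ (1-t)\varphi_{u_m}(g)+t\varphi_{u_{m+1}}(g),\qquad \bar F(t)=(1-t)F(0)+tF(1),\\
G&=\sup_g\ (1-\theta)\varphi_{R_m}(g)+\theta\varphi_{R_{m+1}}(g)-\|g\|^2_{K(\Pi_1)}.
\end{align*}
The following estimate is proved in the appendix.

\begin{lem}\label{lem:chord}
If $0<\theta<1$ then $\bar F(\theta)\le\bigl(1+2p^2\theta(1-\theta)\bigr)G$.
\end{lem}

\begin{thm}\label{thm:positive}
Let $\Pi_1,\Pi_2$ be positive, let $0<p\le1/2$, and let $\vartheta$ be the distance from $1/p$ to the nearest integer. For any $f\in L^2_0(\mathsf X,\pi)$ and any scan $w$ in which $\Pi_1$ has frequency $p$,
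\[
\uvar(f,w^p)\le\bigl(1+2p^2\vartheta(1-2\vartheta)\bigr)\,\lvar(f,w)\le\tfrac{21}{20}\,\lvar(f,w).
\]
In particular $w^p$ is best for positive kernels whenever $2/p$ is an integer.
\end{thm}

\begin{proof}
Write $w_1\cdots w_{M-1}=2^{n_1}\,1\,2^{n_2}\,1\cdots1\,2^{n_N}$. Then $N/M\to p$, the average of the $n_i$ tends to $m+\theta$, and
\[
M^2\var\bigl(S_M(f)\bigr)=v(u_{n_1}\cdots u_{n_N})=v(R_{n_1}\hat\Pi_1\cdots R_{n_N}\hat\Pi_1).
\]
By Lemma \ref{lem:runs}, $\varphi_{u_n}\ge\varphi_{u_m}+(n-m)(\varphi_{u_{m+1}}-\varphi_{u_m})$ for all $n\ge0$, and likewise for $R_n$. Applying \eqref{eq:lower} to both products gives
\begin{equation}\label{eq:FG}
\lvar(f,w)\ge p\max\{F(\theta),G\}.
\end{equation}
If $\theta=0$, all complete runs of $w^p$ have length $m$, and $\var(f,w^p)=pF(0)$ by Corollary \ref{cor:flow}. So let $\theta>0$. We may assume that $G<\infty$, and then $F(0)$ and $F(1)$ are finite by Lemma \ref{lem:chord}.

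The complete runs of $w^p$ have length $m$ or $m+1$, and two consecutive lengths add up to $\lfloor2/p\rfloor-2$ or $\lceil2/p\rceil-2$. Suppose that $\theta\le1/2$, so that $\vartheta=\theta$. No two runs of length $m+1$ are then adjacent, and the product consists alternately of $u_{m+1}$ and of powers $u_m^r$ with $r\ge1$. By \eqref{eq:pair} there is an $x$ with $\psi_{u_m}(x)+\psi_{u_{m+1}}(-x)=2F(1/2)$. We treat each power as one block, and use the flow equal to $x/2$ before each power and to $-x/2$ after it. Proposition \ref{prop:flow} and the first part of Lemma \ref{lem:runs} give
\begin{equation}\label{eq:upper}
p^{-1}\uvar(f,w^p)\le2\vartheta F(\tfrac12)+(1-2\vartheta)F(0)=\bar F(\theta)-2\vartheta\bigl(\bar F(\tfrac12)-F(\tfrac12)\bigr).
\end{equation}
If $\theta>1/2$ the roles of $m$ and $m+1$ are exchanged, and the last expression is again an upper bound.

The functions $F(0)-\varphi_{u_m}$ and $F(1)-\varphi_{u_{m+1}}$ are nonnegative, so
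\begin{align*}
\bar F(\theta)-F(\theta)&=\inf_g\ (1-\theta)\bigl(F(0)-\varphi_{u_m}(g)\bigr)+\theta\bigl(F(1)-\varphi_{u_{m+1}}(g)\bigr)\\
&\le2(1-\vartheta)\bigl(\bar F(\tfrac12)-F(\tfrac12)\bigr).
\end{align*}
Inserting this in \eqref{eq:upper} and using Lemma \ref{lem:chord},
\[
p^{-1}\uvar(f,w^p)\le\frac{(1-2\vartheta)\bar F(\theta)+\vartheta F(\theta)}{1-\vartheta}
\le\bigl(1+2p^2\vartheta(1-2\vartheta)\bigr)\max\{F(\theta),G\}.
\]
With \eqref{eq:FG} this is the first inequality. The second follows from $1/p\ge2+\vartheta$ and $(2+\vartheta)^2-40\vartheta(1-2\vartheta)=(9\vartheta-2)^2\ge0$.
\end{proof}

\section{When no scan is best}

It remains to show that neither positivity nor the restriction to two kernels can be dropped.

\begin{thm}\label{thm:none}
\begin{enumerate}
\item If $k=2$ and $p_1\ne p_2$, no scan is best for reversible kernels.
\item If $k\ge3$, no scan is best for Gibbs steps, whatever its frequencies.
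\end{enumerate}
\end{thm}

\begin{proof}
For the first statement let $p_1=p<1/2$. Let $\pi$ be uniform on $\{-1,1\}$ and $f(x)=x$, and take the kernels with $\Pi_1f=0$ and $\Pi_2f=\beta f$, where $|\beta|\le1/2$. Given a scan, choose a subsequence of values of $M$ along which the frequencies of the words $22$ and $222$ converge, to $\nu_2$ and $\nu_3$ say. Along it, every limit point of $M\var(S_M(f))$ is
\[
1+2(1-p)\beta+2\nu_2\beta^2+2\nu_3\beta^3+O(\beta^4),
\]
with an absolute constant in the remainder. We always have $\nu_2\ge1-2p$. For $w^p$ we have $\nu_2=1-2p$ and $\nu_3=(1-3p)_+$. For the concatenation of the words $(12)^n2^{\lfloor n(1/p-2)\rfloor}$, $n\ge1$, which has the same frequencies, $\nu_2=\nu_3=1-2p$. A best scan must therefore have $\nu_2=1-2p$. Letting $\beta\downarrow0$ gives $\nu_3\le(1-3p)_+$, and letting $\beta\uparrow0$ gives $\nu_3\ge1-2p$, a contradiction.

For the second statement let $w$ be a scan, and choose a subsequence along which the frequencies of the pairs $(w_t,w_{t+1})$ converge. Let $\sigma$ be the symmetrised limit, whose marginals are $(p_i)$. Label the letters so that $p_1$ is smallest. As $\sigma_{12}+\sigma_{13}\le p_1$, we may also assume that $\sigma_{12}<p_1\le p_2$. There are then $i\ne1$ and $l\ne2$ with $\sigma_{i2}>0$ and $\sigma_{1l}>0$. Set $\alpha_1=1$, $\alpha_2=-1$, $\alpha_r=0$ for $r\ge3$, and
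\[
\mathcal S(\sigma)=\sum_{r,r'}\sigma_{rr'}(\alpha_r-\alpha_{r'})^2.
\]
Moving a little mass from $(1,l)$ and $(i,2)$ to $(1,2)$ and $(i,l)$ preserves the marginals. It increases $\mathcal S$, because $(\alpha_1-\alpha_i)(\alpha_2-\alpha_l)<0$. After symmetrising and mixing in a little of the product measure, we obtain a symmetric $\sigma'$ with positive entries, the same marginals, and $\mathcal S(\sigma')>\mathcal S(\sigma)$.

Let $\pi$ be the standard Gaussian distribution on $\mathbb R^2$ and $f(x)=x_1$. For $0<\epsilon<1/2$ let $\Pi_r$ be the conditional expectation given $x_1\cos(\epsilon\alpha_r)+x_2\sin(\epsilon\alpha_r)$, and put $\gamma_{rr'}=\cos(\epsilon(\alpha_r-\alpha_{r'}))>0$. For $s<t$,
\[
\mathbb E\bigl[f(X_s)f(X_t)\bigr]=\cos(\epsilon\alpha_{w_{s+1}})\cos(\epsilon\alpha_{w_t})\prod_{n=s+1}^{t-1}\gamma_{w_nw_{n+1}}.
\]
Jensen's inequality, applied at each fixed lag, gives
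\[
\uvar(f,w)\ge\frac{2\cos^2\epsilon}{1-\exp\bigl(\sum_{r,r'}\sigma_{rr'}\log\gamma_{rr'}\bigr)}=\frac{4+o(1)}{\epsilon^2\mathcal S(\sigma)}\qquad(\epsilon\to0),
\]
to be read as $+\infty$ if $\mathcal S(\sigma)=0$.

Now draw a scan from the stationary Markov chain with pair distribution $\sigma'$. The matrix $(\sigma'_{rr'}\gamma_{rr'}/p_r)$ has positive entries and is self-adjoint for the weights $(p_r)$. By first order perturbation its Perron eigenvalue is $\rho=1-\epsilon^2\mathcal S(\sigma')/2+O(\epsilon^4)$. The mean covariance at lag $n\ge1$ is at most $\rho^{n-1}$. By Fatou's lemma, some realisation $w'$ with frequencies $(p_i)$ satisfies
\[
\lvar(f,w')\le1+\frac2{1-\rho}=\frac{4+o(1)}{\epsilon^2\mathcal S(\sigma')}.
\]
For small $\epsilon$ this is less than $\uvar(f,w)$.
\end{proof}

\section{Conclusions and perspectives}

The comparison of the deterministic and random scans of two kernels is a special case of an optimality property: no order of updating with equal frequencies improves on alternation. For the two-component Gibbs sampler, and for Metropolis within Gibbs with a positive Metropolis step used at most half of the time, the property extends to all frequencies, with Sturmian scans in place of alternation.

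Two questions remain. We expect that the factor in Theorem \ref{thm:positive} can be replaced by $1$ for every $p$, but we have not proved this. The obstacle is that $\Pi_2$ and $\Pi_2^{1/2}\Pi_1\Pi_2^{1/2}$ need not commute, so the integer charges of Lemma \ref{lem:scalar} can no longer be chosen separately at each point of the spectrum. For $k\ge3$ a good scan must depend on the kernels or on the function. It would be useful to know how closely one can then approach the lower bound of Theorem \ref{thm:alternation}, which holds for every $k$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
Let $U_0=0$ and $U_i=e_i+P_iU_{i-1}$, and let $V_n=0$ and $V_{i-1}=e_i+P_iV_i$. These recursions are equivalent to
\[
K_i(U_{i-1}+U_i)=b_i+U_{i-1}-U_i,\qquad K_i(V_{i-1}+V_i)=b_i+V_i-V_{i-1}.
\]
Put $g_i=U_i+V_i$ and $j^\star_i=(U_i-V_i)/2$, and also $h_i=(g_{i-1}+g_i)/2$ and $d_i=(g_{i-1}-g_i)/2$. Adding and subtracting the two equations gives
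\[
K_ih_i=b_i+j^\star_{i-1}-j^\star_i,\qquad K_i(j^\star_{i-1}+j^\star_i)=d_i.
\]
For any flow $j$ we therefore have
\begin{align*}
\psi_{u_i}(j_{i-1}-j_i)&\ge\varphi_{u_i}(h_i)+2\ip{j_{i-1}-j_i}{h_i},\\
\|j_{i-1}+j_i\|^2_{K_i}&\ge2\ip{j_{i-1}+j_i}{d_i}-\ip{j^\star_{i-1}+j^\star_i}{d_i},
\end{align*}
with equality for $j=j^\star$. Moreover
\begin{equation}\label{eq:telescope}
\ip{j_{i-1}-j_i}{h_i}+\ip{j_{i-1}+j_i}{d_i}=\ip{j_{i-1}}{g_{i-1}}-\ip{j_i}{g_i}.
\end{equation}
The resulting lower bound on the cost thus depends on $j$ only through
\[
2\|j_0\|^2+2\ip{j_0}{g_0}+2\|j_n\|^2-2\ip{j_n}{g_n}.
\]
This is smallest at $j_0=-g_0/2=j^\star_0$ and $j_n=g_n/2=j^\star_n$, so $j^\star$ is a minimiser. Its cost is
\[
\frac{\|g_0\|^2+\|g_n\|^2}2+\sum_i\Bigl(c_i+\ip{b_i+j^\star_{i-1}-j^\star_i}{h_i}+\ip{j^\star_{i-1}+j^\star_i}{d_i}\Bigr),
\]
which equals $\sum_i(c_i+\ip{b_i}{h_i})$ by \eqref{eq:telescope}. Finally $h_i=e_i+(I+P_i)(U_{i-1}+V_i)/2$, so that $c_i+\ip{b_i}{h_i}=s_i+\ip{e_i}{U_{i-1}+V_i}$. These terms add up to $v(u_1\cdots u_n)$.
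\end{proof}

In the next two proofs $\kappa_n(a)=(1-a^n)/(1+a^n)$ for $a\in[0,1]$ and $n\ge0$. For $0<a<1$ this is $\tanh(n\tau)$ with $\tau=-\frac12\log a$. Hence, for every $a\in[0,1]$, $\kappa_n$ is nondecreasing and concave in $n$, $\kappa_0=0$, and
\begin{equation}\label{eq:tanh}
\kappa_n\le n\kappa_1,\qquad\kappa_{n+1}-\kappa_n=\kappa_1(1-\kappa_n\kappa_{n+1}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:runs}]
Let $\chi_r=(r\kappa_1-\kappa_r)/\kappa_1^2$, which extends continuously to $[0,1]$ with $\chi_r(1)=0$. We claim that for $u=[P,e,s]$ with $P\ge0$, and $r\ge0$,
\begin{equation}\label{eq:power}
\varphi_{u^r}(g)=r\varphi_u(g)+\ip{b-Kg}{\chi_r(P)(b-Kg)}.
\end{equation}
Replacing $P$ by $\lambda P$ and letting $\lambda\uparrow1$, we may assume that $\|P\|<1$. Then $\varphi_u$ is largest at $g^\star=K^{-1}b=2(I-P)^{-1}e$. The block $u^r$ has operator $P^r$ and vector $(I-P^r)g^\star/2$, so $\varphi_{u^r}$ is also largest at $g^\star$. By Corollary \ref{cor:flow} its maximum is $\lim_Nv(u^{rN})/N=r\varphi_u(g^\star)$. Hence
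\[
\varphi_{u^r}(g)-r\varphi_u(g)=\ip{g^\star-g}{(rK-K(P^r))(g^\star-g)},
\]
which is \eqref{eq:power}.

For $r\ge1$ we have $\chi_r\le(r-1)/\kappa_1$ on $[0,1)$, while $\psi_u(0)=\varphi_u(g)+\|b-Kg\|^2_{K^{-1}}$. So \eqref{eq:power} gives $\varphi_{u^r}(g)\le\varphi_u(g)+(r-1)\psi_u(0)$, and the first statement follows.

For the second, let $T=q_{f/2}\hat\Pi q_{f/2}$, so that $R_n(\Pi)=q_{f/2}T^nq_{f/2}$. By \eqref{eq:shift} and \eqref{eq:power}, with $K=K(\Pi)$,
\begin{equation}\label{eq:phiR}
\varphi_{R_n(\Pi)}(g)=2(n+1)\ip fg-n\|g\|_K^2+\ip{f-Kg}{\chi_n(\Pi)(f-Kg)}.
\end{equation}
This is convex in $n$ because $\kappa_n$ is concave. Next, for $u=[P,e,s]$ with $P\ge0$ we have $\hat Du\hat D=[DPD,De,s]$. Also $I+DPD=BB^*$, where
\[
B(\xi,z)=D(I+P)^{1/2}\xi+(I-D^2)^{1/2}z.
\]
Since $\|y\|^2_{(BB^*)^{-1}}=\min\{\|\xi\|^2+\|z\|^2:B(\xi,z)=y\}$, the substitution $x=e+(I+P)^{1/2}\xi$ in \eqref{eq:phi} gives
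\[
\varphi_{\hat Du\hat D}(g)=\|g\|^2+\max\bigl\{\varphi_u(x)-\|x\|^2-2\|z\|^2:\ Dx+(I-D^2)^{1/2}z=g\bigr\}.
\]
The constraint does not depend on $u$. For $u=R_n(\Pi)$ this is therefore a maximum of convex functions of $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chord}]
We may assume that $G<\infty$. Let $K=K(\Pi_1)$ and
\[
\bar\psi(x)=\sup_g\ (1-\theta)\varphi_{R_m}(g)+\theta\varphi_{R_{m+1}}(g)+2\ip xg.
\]
By \eqref{eq:parallel} there is a $y$ with $G=\bar\psi(-y)+\|y\|^2_{K^{-1}}$. For $n\in\{m,m+1\}$ put $t_n=(n+1)p$. Under the weights $(1-\theta,\theta)$ these two numbers have mean $1$ and variance $\varepsilon=p^2\theta(1-\theta)$. Since $v(u_n^N)=v((R_n\hat\Pi_1)^N)$, Corollary \ref{cor:flow} gives $F(n-m)\le\psi_{R_n}(-t_ny)+t_n^2\|y\|^2_{K^{-1}}$. Thus
\begin{equation}\label{eq:chordstart}
\bar F(\theta)\le(1-\theta)\psi_{R_m}(-t_my)+\theta\psi_{R_{m+1}}(-t_{m+1}y)+(1+\varepsilon)\|y\|^2_{K^{-1}}.
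\end{equation}

Represent $\Pi_2$ as multiplication by a function $a$ with values in $[0,1]$. Then $\psi_{R_n}$ and $\bar\psi$ are the integrals of the corresponding pointwise suprema, which we read from \eqref{eq:phiR}. On $\{a=1\}$ the finiteness of $\bar\psi(-y)$ forces $y=f/p$. Then $t_ny=(n+1)f$, and all three integrands vanish there. On $\{a<1\}$ the integrand of $\psi_{R_n}(-t_ny)$ is
\[
\frac{nf^2+2x_nf}{\kappa_1}+\frac{x_n^2}{\kappa_n},\qquad x_n=f-t_ny.
\]
That of $\bar\psi(-y)$ is the same expression with $n$, $x_n$ and $\kappa_n$ replaced by their means $\bar n=m+\theta$, $\bar x=f-y$ and $\bar\kappa$. Put $h=\bar nf+\bar x=f/p-y$. As $\bar\kappa\le\bar n\kappa_1$, the integrand of $\bar\psi(-y)$ is at least $h^2/(\bar n\kappa_1)$. In particular $\bar\psi(-y)\ge0$.

Let $\Delta=\kappa_{m+1}-\kappa_m\ge0$ and $\eta=\kappa_m-m\Delta\ge0$. We have $x_n=p(h-ny)$ and $\bar\kappa=\bar n\Delta+\eta$. The weighted mean of the first two integrands exceeds the third by
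\[
\theta(1-\theta)\frac{(x_m\kappa_{m+1}-x_{m+1}\kappa_m)^2}{\kappa_m\kappa_{m+1}\bar\kappa}
=\varepsilon\,\frac{(h\Delta+y\eta)^2}{\kappa_m\kappa_{m+1}\bar\kappa}
\le\varepsilon\,\frac{h^2\Delta/\bar n+y^2\eta}{\kappa_m\kappa_{m+1}},
\]
by the Cauchy--Schwarz inequality. From \eqref{eq:tanh},
\[
\kappa_1\Delta\le\kappa_1^2\le\kappa_m\kappa_{m+1},\qquad
\eta\le\kappa_m-\kappa_m(1-\kappa_m\kappa_{m+1})\le\kappa_m\kappa_{m+1}.
\]
The excess is therefore at most $\varepsilon\{h^2/(\bar n\kappa_1)+y^2\}$, and its integral is at most $\varepsilon\{\bar\psi(-y)+\|y\|^2\}$. Since $\Pi_1$ is positive, $K\le I$ and $\|y\|^2\le\|y\|^2_{K^{-1}}$. Returning to \eqref{eq:chordstart},
\[
\bar F(\theta)\le(1+\varepsilon)\bar\psi(-y)+(1+2\varepsilon)\|y\|^2_{K^{-1}}\le(1+2\varepsilon)G.\qedhere
\]
\end{proof}

\end{document}
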